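# A Short Best-of-Both-Worlds Proof for Follow-the-Perturbed-Leader on Weakly Observable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Yoo (2026) gave a Follow-the-Perturbed-Leader (FTPL) policy for weakly observable graph bandits that has a best-of-both-worlds guarantee and runs in nearly linear expected time per round. We give a short, self-contained proof of this guarantee, for the same policy and every Pareto shape $\alpha\ge2$. Two arguments replace most of the original analysis. Shift invariance reduces the stability of the leading arm to that of the other arms. Comparing each exploration rate with a threshold then gives one inequality from which the adversarial, stochastic and corruption-dependent bounds all follow. The proof also lowers the coefficient of $\log T/\Delta_{\min}^2$ from $\delta_*\log^2K$ to $\delta_*\log K$, where $K$ is the number of arms, $\delta_*$ the fractional weak domination number and $\Delta_{\min}$ the smallest gap.

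## 1 Introduction

In online learning with graph feedback, a learner repeatedly plays one of $K$ arms, and a directed graph specifies which losses each play reveals (Mannor and Shamir, 2011). The graph is weakly observable if every arm can be observed, but some arm is observed neither by itself nor by all the other arms. Information must then be bought with deliberately suboptimal plays, and the minimax regret over $T$ rounds has order $T^{2/3}$ (Alon et al., 2015; Chen et al., 2021). A best-of-both-worlds (BOBW) policy nearly attains this rate and also has polylogarithmic regret on stochastic losses, without being told which case it faces (Bubeck and Slivkins, 2012).

Kong et al. (2022) achieved this on weakly observable graphs by testing for adversarial behavior. Ito et al. (2022) and Tsuchiya and Ito (2024) used Follow-the-Regularized-Leader (FTRL) with adaptive learning rates, and Dann et al. (2023) used a black-box reduction. Most recently, Lee and Yoo (2026), henceforth LY, showed that FTPL suffices, at expected cost $O(K\log K)$ per round. Their proof, the only one we know, combines a long direct analysis with results imported from six earlier papers.

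**Contributions.** We reprove the main theorems of LY (their Theorems 4 and 5) from first principles. The policy is entirely theirs, and no result from the bandit literature is assumed. Table 1 lists what changes in the analysis.

*Table 1: The main steps of the two proofs.*

| Step | LY | This paper |
|---|---|---|
| Stability of one arm | Imported | Proved directly (Lemma 9(a)) |
| Stability of the leader | Separate integral estimates with case analysis | Corollary of the one-arm bound (Lemma 9(b, c)) |
| Learning rate | Reduction to two functionals, bounded by imported dyadic decompositions | Thresholding and telescoping (Lemma 8) |
| Self-bounding | An auxiliary event, imported probability bounds and a nonlinear inequality in the regret | A symmetry argument (Lemma 6) and a linear inequality |

The bounds also become sharper. Substituting $\alpha=2\log K$ into the general gap-dependent bound of LY gives the leading term $\delta_*\log^3K\log T/\Delta_{\min}^2$, although their theorem states it with $\log^2K$. We prove the stated version. We also show that, up to a term independent of $T$, a single factor $\log K$ suffices, as it does for the FTRL policy of Tsuchiya and Ito (2024).

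## 2 Preliminaries

Let $G=(V,E)$ be weakly observable, with $V=[K]$ and $K,T\ge2$. In round $t$ the environment picks $\ell_t\in[0,1]^K$, possibly depending on the past. The learner plays $i_t$ and sees $\ell_{t,i}$ whenever $(i_t,i)\in E$. The regret is
$$\mathrm{Reg}_T=\max_{k\in V}\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,k}).$$
For $\Delta\in[0,1]^K$ and $C\ge0$, the $(\Delta,C,T)$ self-bounding constraint (Zimmert and Seldin, 2021) is
$$\mathrm{Reg}_T\ge\mathbb E\sum_{t=1}^T\Delta_{i_t}-C.\tag{1}$$
Stochastic losses satisfy it with $C=0$. As in LY, when using (1) we assume that exactly one arm $i^*$ has $\Delta_{i^*}=0$, and we put $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

We write $\mathbb E_t$ for expectation given $\ell_t$ and the history before round $t$, and $\mathbf e_i$ for the $i$th unit vector. The symbols $\lesssim$ and $O(\cdot)$ hide numerical constants only.

### 2.1 Weakly observable graph

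Let $V_1\neq\emptyset$ be the set of arms without self-loops, and let $V_2=V\setminus V_1$.

**Definition 1** (Chen et al., 2021). The fractional weak domination number $\delta_*$ is the minimum of $\sum_kx_k$ over $x\in[0,1]^K$ satisfying $\sum_{k:(k,i)\in E}x_k\ge1$ for all $i\in V_1$.

We fix a minimizer $x^*$. Note that $1\le\delta_*\le K$.

### 2.2 FTPL and surrogate probabilities

Fix $\alpha\ge2$. Let $r_1,\dots,r_K$ be i.i.d. Pareto variables on $[1,\infty)$, with distribution function $F(y)=1-y^{-\alpha}$ and density $f$, both taken to be zero for $y<1$. LY use $r_i-1$, which selects the same arms.

For $\lambda\in\mathbb R^K$, arm $i$ *wins* if it maximizes $r_i-\lambda_i$. Call this event $W_i$ and its probability $\phi_i(\lambda)$. Let $\sigma_i(\lambda)$ be the rank of $\lambda_i$ in increasing order, with ties broken by a fixed order on $V$. The arm $j$ of rank one is the *leader*. Define
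$$a_i(\lambda)=(1+\lambda_i-\lambda_j)^{-\alpha},\qquad p_i(\lambda)=\min\Big\{a_i,\frac1{\sigma_i}\Big\},\qquad s(\lambda)=\min\Big\{1,\sum_{i\ne j}a_i\Big\}.$$
None of these quantities changes when a constant is added to every coordinate of $\lambda$. Also, $\phi_i$ is nondecreasing in $\lambda_k$ for $k\ne i$.

### 2.3 Earlier analyses

The stability–penalty decomposition of FTPL is classical (Kalai and Vempala, 2005; Abernethy et al., 2015). Stability bounds in terms of rank and gap, such as Lemma 9(a), are due to Honda et al. (2023) and Lee et al. (2024). Our proof uses the monotonicity of $f/F$, whose role the latter paper identified. Those analyses also express a change in the best arm's probability through the other arms, and shifts of the loss vector serve a similar purpose for FTRL (Zimmert and Seldin, 2021).

The learning rate below descends from the matching rules of Ito et al. (2024) and Tsuchiya and Ito (2024), with the surrogate probabilities of Kim et al. (2026) and Lee et al. (2026). From the proof of LY we keep the moment calculation for the estimator, the rescaling behind $\phi_i\ge a_i/K$, the split of the leader's stability into small and large steps, and the geometric series for capped updates. Thresholding and logarithmic telescoping are familiar devices; our contribution is to use them in place of the functionals in that proof. Lee and Orabona (2025) pursue a similar simplification for Tsallis-INF in ordinary bandits.

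## 3 The Policy of Lee and Yoo

The policy maintains $\hat L_t=\sum_{n<t}\hat\ell_n$ and an inverse learning rate $\beta_t$. In round $t$ it draws $B_t\sim\mathrm{Ber}(\gamma_t)$. If $B_t=1$, it plays $i_t\sim x^*/\delta_*$. Otherwise it plays the winner for $\hat L_t/\beta_t$ under fresh perturbations.

### 3.1 Choice of parameters

Let $j_t$ and $\sigma_{t,i}$ be the leader and the ranks for $\hat L_t$. With $\beta_0=\beta_1$, put
$$w_t=\phi(\hat L_t/\beta_t),\quad p_t=p(\hat L_t/\beta_t),\quad q_t=p(\hat L_t/\beta_{t-1}),\quad\bar s_t=s(\hat L_t/\beta_{t-1}),$$
and $Q_t(c)=\sum_{i\ne j_t}q_{t,i}^c$. For a numerical constant $c_v\ge1.5\cdot2^{1/\alpha}$, define
$$\begin{aligned}
z_t&=\sqrt2\,\alpha\delta_*\Big(2e\sum_{i\in V_1\setminus\{j_t\}}q_{t,i}^{1+1/\alpha}+3\,\mathbb 1[j_t\in V_1]\,Q_t(1+1/\alpha)\Big),\\
u_t&=\sqrt2\,\alpha\Big(4e\sum_{i\in V_2\setminus\{j_t\}}q_{t,i}^{1/\alpha}+24\,\mathbb 1[j_t\in V_2]\,Q_t(1/\alpha)\Big),\\
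v_t&=c_v(\alpha+1)\delta_*\bar s_t^{1/\alpha}\,\mathbb 1[j_t\in V_1],\qquad h_t=\frac{4\alpha}{\alpha-1}Q_t(1-1/\alpha).
\end{aligned}\tag{2}$$
Write $g_t(\beta)=\sqrt{z_t/\beta}+(u_t+v_t)/\beta$. The rates are
$$\beta_t=\min\Big\{\beta_{t-1}+\frac{g_t(\beta_{t-1})}{h_t},\ 2^{1/\alpha}\beta_{t-1}\Big\}\quad(t\ge2),\qquad\gamma_t=g_t(\beta_t).\tag{3}$$
Because $1\le\beta_t/\beta_{t-1}\le2^{1/\alpha}$, we have $a_i(\hat L_t/\beta_t)\le2a_i(\hat L_t/\beta_{t-1})$. Hence
$$p_{t,i}\le2q_{t,i}\quad\text{and}\quad a_i(\hat L_t/\beta_t)\le2\bar s_t\qquad(i\ne j_t).\tag{4}$$

The bounds will be stated in terms of
$$m=\min\{\alpha,\log K\},\qquad A_1=\alpha\delta_*K^{1/\alpha},\qquad A_2=\alpha(K+\delta_*K^{1/\alpha}).$$
From $q_{t,i}\le1/\sigma_{t,i}$ we get $Q_t(c)\le\int_1^Ky^{-c}\,dy$. Since $\alpha(1-K^{-1/\alpha})\le m$, it follows that
$$\begin{gathered}z_t\le\bar z:=\sqrt2(2e+3)\alpha\delta_*m,\qquad h_t\le\bar h:=8mK^{1/\alpha},\\ u_t+v_t\le\bar u:=\sqrt2(4e+24)\tfrac{\alpha^2}{\alpha-1}K^{1-1/\alpha}+c_v(\alpha+1)\delta_*.\end{gathered}$$
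Let $\beta_{\min}=\max\{16\bar z,4\bar u\}$. The initial value in LY is the same expression with $\log K$ in place of $m$, so the two agree when $\alpha\ge\log K$. We allow any $\beta_1$ between them, endpoints included. Then
$$0<\gamma_t\le\tfrac12\sqrt{\beta_1/\beta_t}\le\tfrac12,\qquad\alpha\le\kappa:=\beta_1K^{1/\alpha}\lesssim A_1\log K+A_2.\tag{5}$$

### 3.2 Loss estimator and conditional geometric resampling

When $B_t=0$ and $i_t\in V_2$, the policy estimates $1/w_{t,i_t}$ by conditional geometric resampling (Neu and Bartók, 2016; Chen et al., 2025). One trial draws fresh perturbations and swaps that of $i_t$ with the largest one among the arms of rank at most $\sigma_{t,i_t}$. (Ties are resolved by rank, as in the text of Section 3.3 of LY.) Let $M_t$ count the trials until $i_t$ wins, and let $Z_t=\sigma_{t,i_t}M_t$. In all other rounds $M_t=Z_t=0$.

For $i\in V_1$, let $\rho_i=\sum_{k:(k,i)\in E}x_k^*/\delta_*$. For $i\in V_2$, define nonnegative weights summing to one by
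$$\omega_{t,i,k}=\mathbb 1[k\in V_2,\ (k,i)\in E]\,\frac{p_{t,k}}K\quad(k\ne i),\qquad\omega_{t,i,i}=1-\sum_{k\ne i}\omega_{t,i,k}.$$
The estimator is
$$\hat\ell_{t,i}=\frac{B_t\,\mathbb 1[(i_t,i)\in E]}{\gamma_t\rho_i}\,\ell_{t,i}\quad(i\in V_1),\qquad\hat\ell_{t,i}=\frac{\omega_{t,i,i_t}Z_t}{1-\gamma_t}\,\ell_{t,i}\quad(i\in V_2).$$
The next two lemmas are from LY. We prove them in Appendix A.

**Lemma 2.** We have $\mathbb E_t\hat\ell_t=\ell_t$. For $i\in V_1$, both $\hat\ell_{t,i}$ and $\mathbb E_t\hat\ell_{t,i}^2$ are at most $\delta_*/\gamma_t$. For $i\in V_2$, $\mathbb E_t\hat\ell_{t,i}^2\le4/w_{t,i}$.

**Lemma 3.** Once $x^*$ is computed, each round takes expected time $O(K\log K)$.

### 3.3 Theoretical guarantee

The two theorems carry the same numbers as their counterparts in LY.

**Theorem 4.** For every $\alpha\ge2$ and every environment,
$$\mathrm{Reg}_T\lesssim(m^2A_1)^{1/3}T^{2/3}+\sqrt{mA_2T}+\kappa,$$
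and $\kappa$ can be omitted if $\beta_1=\beta_{\min}$. In particular, $\mathrm{Reg}_T\lesssim\delta_*^{1/3}T^{2/3}\log K$ when $\alpha=2\log K\ge2$ and $T\ge K^3$.

Since $m\le\alpha$, the first two terms are at most $\alpha\delta_*^{1/3}K^{1/(3\alpha)}T^{2/3}$ and $\alpha\sqrt{(\delta_*+K^{1-1/\alpha})K^{1/\alpha}T}$, which are the terms in LY. Their proof also carries an additive $O(A_1\log K+A_2)$, which their statement suppresses.

**Theorem 5.** Let $\alpha\ge2$, assume (1), and put
$$\Lambda=\max\Big\{0,\log\frac{\Delta_{\min}^2T}{1+C\Delta_{\min}}\Big\},\qquad R=\frac{A_1(m^2+\Lambda)}{\Delta_{\min}^2}+\frac{A_2(m+\Lambda)}{\Delta_{\min}}.$$
Then
$$\mathrm{Reg}_T\lesssim R+C^{2/3}R^{1/3}+\kappa.\tag{6}$$
Consequently,
$$\mathrm{Reg}_T\lesssim\frac{\alpha^2\delta_*K^{1/\alpha}\log K\log T}{\Delta_{\min}^2}+\frac{mA_2\log T}{\Delta_{\min}}+C,\tag{7}$$
and for $\alpha=2\log K\ge2$,
$$\mathrm{Reg}_T\lesssim\frac{\delta_*\log K}{\Delta_{\min}^2}\min\{\log K\log T,\ \log T+\log^2K\}+\frac{K\log K\log T}{\Delta_{\min}}+C.\tag{8}$$

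Bounds (7) and (8) contain both assertions of Theorem 5 of LY. Bound (6) is a refinement of the type introduced by Masoudian and Seldin (2021). Appendix F of LY gives a variant with larger prefactors and a smaller argument in the logarithm; we do not reproduce that exact expression.

## 4 Conclusion

The BOBW guarantee of LY rests on two inequalities. The regret is controlled by the total exploration probability, and that total is controlled by the growth of $\beta_t$. The second inequality holds on every sample path and does not involve the loss estimator, so its proof may be useful for other learning rates of matching type.

## Appendix A. Proofs of Lemmas for Section 3

We need the following comparison between true and surrogate probabilities. It is proved in Appendix F.

**Lemma 6.** For every $\lambda$ and every arm $i$, we have $a_i/K\le\phi_i\le p_i$ and $s\le3(1-\phi_i)$.

*Proof of Lemma 2.* For $i\in V_1$, the numerator of the estimator is an indicator with mean $\gamma_t\rho_i$, and $\rho_i\ge1/\delta_*$. This gives all the claims for $V_1$.

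Now condition on $B_t=0$ and $i_t=k\in V_2$. The swap samples $r$ conditionally on $r_k$ being largest among the arms of rank at most $\sigma_{t,k}$. This event has probability $1/\sigma_{t,k}$ and contains $W_k$. So $M_t$ is geometric with parameter $\sigma_{t,k}w_{t,k}$, and $Z_t$ has mean $1/w_{t,k}$ and second moment at most $2/w_{t,k}^2$. For $i\in V_2$ we obtain $\mathbb E_t\hat\ell_{t,i}=\sum_k\omega_{t,i,k}\ell_{t,i}=\ell_{t,i}$ and
$$\mathbb E_t\hat\ell_{t,i}^2\le\frac2{1-\gamma_t}\sum_k\omega_{t,i,k}\frac{\omega_{t,i,k}}{w_{t,k}}\le\frac4{w_{t,i}}.$$
The last step uses $\omega_{t,i,k}/w_{t,k}\le1/w_{t,i}$. This is clear for $k=i$, and for $k\ne i$ the ratio is at most $1$ by Lemma 6. ∎

*Proof of Lemma 3.* The same geometric law gives $\mathbb E_tM_t\le\sum_{k\in V_2}1/\sigma_{t,k}\le1+\log K$, and a trial costs $O(K)$. Sorting costs $O(K\log K)$. Only the weights $\omega_{t,i,i_t}$ are needed, so the remaining work is $O(K)$. ∎

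## Appendix B. Proof outline

Both theorems follow from two lemmas.

**Lemma 7.** $\mathrm{Reg}_T\le2\kappa+7\,\mathbb E\sum_{t=1}^T\gamma_t$.

**Lemma 8.** For all $0<\theta\le\varepsilon$, on every sample path,
$$\sum_{t=1}^T\gamma_t\le\theta T+\varepsilon\sum_{t=1}^T\bar s_t+O\big(\alpha+\Psi(\varepsilon,\theta)\big),$$
where
$$\Psi(\varepsilon,\theta)=\frac{A_1(m^2+\log(\varepsilon/\theta))}{\varepsilon^2}+\frac{A_2(m+\log(\varepsilon/\theta))}{\varepsilon}.$$

Since $\alpha\le\kappa$, they combine to give
$$\mathrm{Reg}_T\le7\varepsilon\,\mathbb E\sum_{t=1}^T\bar s_t+O\big(\kappa+\theta T+\Psi(\varepsilon,\theta)\big).\tag{9}$$
The policy does not depend on $\varepsilon$ or $\theta$, so we may choose them separately for each regime.

## Appendix C. Proofs of Lemmas for Appendix B

### C.1 Proof of Lemma 7: regret decomposition

We use the following stability bounds, also proved in Appendix F.

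**Lemma 9.** Let $\lambda$ have leader $j$, let $x\ge0$, and put $D_i(x)=\phi_i(\lambda)-\phi_i(\lambda+x\mathbf e_i)$.

(a) For every arm $i$, $D_i(x)\le(\alpha+1)x\,\phi_i\,p_i^{1/\alpha}\le(\alpha+1)x\,p_i^{1+1/\alpha}$.

(b) If $(\alpha+1)x\,a_i^{1/\alpha}\le1$ for all $i\ne j$, then $D_j(x)\le5(\alpha+1)x\sum_{i\ne j}p_i^{1+1/\alpha}$.

(c) For every $x\ge0$, $D_j(x)\le10(\alpha+1)x\,\phi_j\sum_{i\ne j}p_i^{1/\alpha}$.

*Proof of Lemma 7.* Let $k$ attain the maximum in $\mathrm{Reg}_T$, and put $w_t^+=\phi(\hat L_{t+1}/\beta_t)$. Forced exploration costs at most $\gamma_t$ in round $t$. By unbiasedness,
$$\mathrm{Reg}_T\le\mathbb E\sum_t\gamma_t+\mathbb E\sum_t\langle\hat\ell_t,w_t-w_t^+\rangle+\mathbb E\Big[\sum_t\langle\hat\ell_t,w_t^+\rangle-\hat L_{T+1,k}\Big].\tag{10}$$

*Stability.* Take $\lambda=\hat L_t/\beta_t$ and $x_i=\hat\ell_{t,i}/\beta_t\ge0$. Monotonicity gives $w_{t,i}-w_{t,i}^+\le D_i(x_i)$. If $j_t\in V_1$, then $x_{j_t}\le\delta_*/(\beta_t\gamma_t)\le\delta_*/v_t$. By (4), $(\alpha+1)x_{j_t}a_i^{1/\alpha}\le2^{1/\alpha}/c_v\le1$ for $i\ne j_t$, so Lemma 9(b) applies. We use (c) for a leader in $V_2$ and (a) for the other arms. By Lemma 2, $\mathbb E_t[\hat\ell_{t,i}D_i(x_i)]$ is at most $(\alpha+1)/\beta_t$ times the following entry.

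| | $i\ne j_t$ | $i=j_t$ |
|---|---|---|
| $i\in V_1$ | $(\delta_*/\gamma_t)\,p_{t,i}^{1+1/\alpha}$ | $5(\delta_*/\gamma_t)\sum_{n\ne j_t}p_{t,n}^{1+1/\alpha}$ |
| $i\in V_2$ | $4p_{t,i}^{1/\alpha}$ | $40\sum_{n\ne j_t}p_{t,n}^{1/\alpha}$ |

Sum over $i$ and compare with (2), using $p_{t,i}\le2q_{t,i}$, $2^{1/\alpha}\le\sqrt2$ and $\alpha+1\le3\alpha/2$. Since $\gamma_t\ge\sqrt{z_t/\beta_t}$,
$$\mathbb E_t\langle\hat\ell_t,w_t-w_t^+\rangle\le5\Big(\frac{z_t}{\beta_t\gamma_t}+\frac{u_t}{\beta_t}\Big)\le5\gamma_t.\tag{11}$$

*Penalty.* Let $\mu=\mathbb Er_1$, and let $\pi(\lambda)=\mathbb Er_I-\mu$, where $I$ is the winner for $\lambda$. We have $\mathbb E[r_j\mathbb 1_{W_j}]\le\mu$, and each $r_i^{-\alpha}$ is uniform on $(0,1)$. Hence
$$\pi(\lambda)\le\sum_{i\ne j}\mathbb E[r_i\mathbb 1_{W_i}]\le\sum_{i\ne j}\int_0^{\phi_i}y^{-1/\alpha}\,dy=\frac\alpha{\alpha-1}\sum_{i\ne j}\phi_i^{1-1/\alpha}.$$
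Thus $\pi(0)\le2K^{1/\alpha}$. Also $\pi(\hat L_t/\beta_t)\le h_t/2$, because $w_{t,i}\le2q_{t,i}$.

Define $\Phi(L,\beta)=\mathbb E_r\min_i\{L_i-\beta(r_i-\mu)\}$. Inserting the minimizer for $(L,\beta)$ into the minimum for $(L',\beta')$ gives
$$\Phi(L',\beta')\le\Phi(L,\beta)+\langle L'-L,\phi(L/\beta)\rangle+(\beta-\beta')\pi(L/\beta).$$
Applying this once in each argument,
$$\begin{aligned}\langle\hat\ell_t,w_t^+\rangle&\le\Phi(\hat L_{t+1},\beta_t)-\Phi(\hat L_t,\beta_t)\\&\le\Phi(\hat L_{t+1},\beta_t)-\Phi(\hat L_t,\beta_{t-1})+(\beta_t-\beta_{t-1})h_t/2.\end{aligned}$$
By (3), the last term is at most $g_t(\beta_{t-1})/2\le\gamma_t$. The other terms telescope, with $\Phi(\hat L_{T+1},\beta_T)\le\hat L_{T+1,k}$ and $-\Phi(0,\beta_0)=\beta_1\pi(0)\le2\kappa$. So the bracket in (10) is at most $2\kappa+\sum_t\gamma_t$. Together with (11), this proves the lemma. ∎

### C.2 Proof of Lemma 8: total exploration

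If $\gamma_t>\xi>0$, then one of the two terms of $g_t(\beta_t)$ exceeds $\xi/2$. Therefore
$$\gamma_t>\xi\quad\Longrightarrow\quad\beta_t<\frac{4z_t}{\xi^2}+\frac{2(u_t+v_t)}\xi\le b(\xi):=\frac{4\bar z}{\xi^2}+\frac{2\bar u}\xi.\tag{12}$$
Assign each round to the first of the following four classes that contains it.

**Class 1: $t=1$ or $\beta_t=2^{1/\alpha}\beta_{t-1}$.** By (5), these rounds contribute at most $\sum_{n\ge0}2^{-n/(2\alpha)}\lesssim\alpha$. In every other round, (3) gives
$$\gamma_t\le g_t(\beta_{t-1})=h_t(\beta_t-\beta_{t-1}).\tag{13}$$

**Class 2: $\gamma_t\le\max\{\theta,\varepsilon\bar s_t\}$.** These rounds contribute at most $\theta T+\varepsilon\sum_t\bar s_t$.

**Class 3: $\beta_t\le b(\varepsilon)$.** By (13), these rounds contribute at most $\bar h\,b(\varepsilon)\lesssim m^2A_1/\varepsilon^2+mA_2/\varepsilon$.

**Class 4: all remaining rounds.** Here $\beta_t>b(\varepsilon)$, so (12) gives $\gamma_t\le\varepsilon$. Since also $\gamma_t>\varepsilon\bar s_t$, we have $\bar s_t<1$, and hence $Q_t(1)\le\bar s_t$. It follows that $Q_t(c)\le\bar s_t^{\,c}$ for $c\ge1$ and, by concavity, that $Q_t(c)\le K^{1-c}\bar s_t^{\,c}$ for $0<c<1$. Substituting into (2),
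$$z_th_t\lesssim A_1\bar s_t^2,\qquad(u_t+v_t)h_t\lesssim A_2\bar s_t.$$
Now use (12) with $\xi=\varepsilon\bar s_t>0$. The powers of $\bar s_t$ cancel, leaving $h_t\beta_t\lesssim A_1/\varepsilon^2+A_2/\varepsilon$. By (13),
$$\gamma_t\le h_t\beta_t\Big(1-\frac{\beta_{t-1}}{\beta_t}\Big)\lesssim\Big(\frac{A_1}{\varepsilon^2}+\frac{A_2}\varepsilon\Big)\log\frac{\beta_t}{\beta_{t-1}}.$$
Finally, $\gamma_t>\theta$ gives $\beta_t<b(\theta)\le(\varepsilon/\theta)^2b(\varepsilon)$, while $\beta_{t-1}\ge\beta_t/2>b(\varepsilon)/2$. The intervals $(\beta_{t-1},\beta_t]$ are disjoint, so the logarithms in this class sum to at most $\log2+2\log(\varepsilon/\theta)$. As $m\ge\log2$, the class contributes $O(\Psi(\varepsilon,\theta))$. ∎

## Appendix D. Proof of Theorem 4: Adversarial regime

In (9), use $\bar s_t\le1$ and take
$$\theta=\varepsilon=(m^2A_1/T)^{1/3}+(mA_2/T)^{1/2}.$$
Then $\Psi(\varepsilon,\varepsilon)\le2\varepsilon T$, so $\mathrm{Reg}_T\lesssim\varepsilon T+\kappa$. This is the first claim.

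Suppose $\beta_1=\beta_{\min}$, so that $\kappa\lesssim mA_1+A_2$. If $\varepsilon\le1$, then $\kappa\lesssim\Psi(\varepsilon,\varepsilon)$. If $\varepsilon>1$, then $\mathrm{Reg}_T\le T\le\varepsilon T$. In both cases $\kappa$ can be omitted.

For $\alpha=2\log K$ we have
$$\beta_1=\beta_{\min},\qquad m=\log K,\qquad A_1\lesssim\delta_*\log K,\qquad A_2\lesssim K\log K.\tag{14}$$
The last claim follows because $\sqrt{KT}\le T^{2/3}$ for $T\ge K^3$. ∎

## Appendix E. Proof of Theorem 5: Self-bounding constraints

Since $\beta_{t-1}\le\beta_t$, Lemma 6 and $\gamma_t\le1/2$ give
$$\bar s_t\le s(\hat L_t/\beta_t)\le3(1-w_{t,i^*})\le6\,\mathbb E_t\mathbb 1[i_t\ne i^*].$$
By (1), $\mathbb E\sum_t\bar s_t\le6(\mathrm{Reg}_T+C)/\Delta_{\min}$.

For $\xi\in(0,1]$, take $\varepsilon=\xi\Delta_{\min}/84$ and $\theta=\varepsilon e^{-\Lambda}$. Then $\Psi(\varepsilon,\theta)\lesssim R/\xi^2$ and $\theta T\le\xi(1/\Delta_{\min}+C)\lesssim R+\xi C$. So (9) becomes
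$$\mathrm{Reg}_T\le\frac\xi2(\mathrm{Reg}_T+C)+O\Big(\kappa+\xi C+\frac R{\xi^2}\Big).$$
Move the regret term to the left. Choosing $\xi=1$ if $C\le R$, and $\xi=(R/C)^{1/3}$ otherwise, proves (6).

For (7), use $C^{2/3}R^{1/3}\le C+R$, $\Lambda\le\log T$, $m^2\le\alpha\log K$ and the bound on $\kappa$ in (5).

For (8), we may assume $T\ge K$, since otherwise $\mathrm{Reg}_T\le K$ is covered by the second term. Then $m+\Lambda\le2\log T$ and $m^2+\Lambda\le\log^2K+\log T\lesssim\log K\log T$. Substituting these and (14) into (6), and noting that $\kappa\lesssim R$ here, proves (8). ∎

## Appendix F. Proofs of auxiliary lemmas

By shift invariance, assume throughout that the leader has $\lambda_j=0$.

### F.1 Proof of Lemma 6

If $i$ wins, then $r_i\ge r_j+\lambda_i\ge1+\lambda_i$, and $r_i$ is largest among the arms of rank at most $\sigma_i$. These two events have probabilities $a_i$ and $1/\sigma_i$, so $\phi_i\le p_i$.

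Conditionally on $r_i\ge1+\lambda_i$, the variable $r'=r_i/(1+\lambda_i)$ is again Pareto, and $r_i-\lambda_i\ge r'$. Hence
$$\phi_i(\lambda)\ge a_i\,\phi_i(\lambda^\circ),\qquad\lambda^\circ=\lambda-\lambda_i\mathbf e_i.$$
At $\lambda^\circ$, arm $i$ wins whenever $r_i$ is the largest perturbation, so $\phi_i(\lambda)\ge a_i/K$. For $i\ne j$, the arms $i$ and $j$ are symmetric at $\lambda^\circ$, and one of them wins there whenever $j$ wins at $\lambda$. Thus $\phi_i(\lambda)\ge a_i\phi_j(\lambda)/2$. Summing over $i\ne j$ gives $s\le2(1-\phi_j)/\phi_j$.

The claim $s\le3(1-\phi_i)$ is trivial if $\phi_i\le2/3$. Otherwise $\phi_i\le1/\sigma_i$ forces $i=j$, and the bound just proved applies. ∎

### F.2 Proof of Lemma 9

**(a)** Let $H(y)=\prod_{k\ne i}F(y-\lambda_i+\lambda_k)$, the probability that $i$ wins when $r_i=y$. For $y\ge1$,
$$f(y+x)/f(y)=(1+x/y)^{-\alpha-1}\ge1-(\alpha+1)x/y.$$
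Therefore
$$\begin{aligned}\phi_i(\lambda+x\mathbf e_i)=\int_1^\infty f(y)H(y-x)\,dy&\ge\int_1^\infty f(y+x)H(y)\,dy\\&\ge\phi_i\big(1-(\alpha+1)x\,\mathbb E[r_i^{-1}\mid W_i]\big).\end{aligned}$$
It remains to show $\mathbb E[r_i^{-1}\mid W_i]\le p_i^{1/\alpha}$. The bound $a_i^{1/\alpha}$ holds because $r_i\ge1+\lambda_i$ on $W_i$.

For the bound $\sigma_i^{-1/\alpha}$, note that $f/F$ decreases on $(1,\infty)$, so $F(y-c)/F(y)$ is nondecreasing in $y>1$ for each $c\ge0$. Applying this to the $\sigma_i-1$ arms of smaller rank shows that $\psi=H/F^{\sigma_i-1}$ is nondecreasing, with values in $[0,1]$. Let $Y$ be the maximum of $\sigma_i$ independent Pareto variables, which has density $\sigma_ifF^{\sigma_i-1}$. A nondecreasing and a nonincreasing function of $Y$ have nonpositive covariance. Together with Jensen's inequality, this gives
$$\mathbb E[r_i^{-1}\mid W_i]=\frac{\mathbb E[\psi(Y)/Y]}{\mathbb E\psi(Y)}\le\mathbb E[1/Y]\le(\mathbb EY^{-\alpha})^{1/\alpha}=(\sigma_i+1)^{-1/\alpha}.$$
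The last equality holds because $Y^{-\alpha}$ is the minimum of $\sigma_i$ independent uniform variables. The second inequality in (a) follows from $\phi_i\le p_i$.

**(b)** Let $\lambda'=\lambda+x\mathbf e_j$ and $i\ne j$. Monotonicity and shift invariance give $\phi_i(\lambda'+x\mathbf e_i)\le\phi_i(\lambda+x\mathbf 1)=\phi_i(\lambda)$, where $\mathbf 1$ is the all-ones vector. The probabilities sum to one, so part (a) at $\lambda'$ yields
$$\begin{aligned}D_j(x)=\sum_{i\ne j}\big(\phi_i(\lambda')-\phi_i(\lambda)\big)&\le\sum_{i\ne j}\big(\phi_i(\lambda')-\phi_i(\lambda'+x\mathbf e_i)\big)\\&\le(\alpha+1)x\sum_{i\ne j}p_i(\lambda')^{1+1/\alpha}.\end{aligned}$$
Only arm $j$ has moved, so $\sigma_i(\lambda')\ge\sigma_i-1\ge\sigma_i/2$. The gap from arm $i$ to the minimum falls by at most $x\le(1+\lambda_i)/(\alpha+1)$, so $a_i(\lambda')\le(1+1/\alpha)^\alpha a_i\le e\,a_i$. Hence $p_i(\lambda')\le e\,p_i$, and $e^{1+1/\alpha}\le e^{3/2}<5$.

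**(c)** Put $S=\sum_{i\ne j}p_i^{1/\alpha}$. If $S\ge1/2$, the claim follows from (a) with $p_j=1$. If $(\alpha+1)xS\ge1$, it follows from $D_j(x)\le\phi_j$.

Otherwise $\phi_j\ge1-\sum_{i\ne j}p_i\ge1-S>1/2$. The arm $k$ of rank two has $p_k\le S<1/2$, so $p_k=a_k=\max_{i\ne j}a_i$. Thus $a_i^{1/\alpha}\le S$ for all $i\ne j$, and (b) gives
$$D_j(x)\le5(\alpha+1)xS\le10(\alpha+1)x\,\phi_jS.\qquad∎$$
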